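# What the Topological Complexity of a Decision Boundary Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behavior of the locally scaled labeled Vietoris–Rips complex, whose total persistence has been proposed as a criterion for model selection. With a fixed number of neighbors, its expected total persistence is within constant factors of the expected number of nearest neighbor errors, uniformly over all labeling rules. After normalization it converges to a weighted perimeter for every measurable classifier, and to a quantity comparable to the Bayes risk for noisy labels. In the plane, we exhibit decision boundaries with different Betti numbers that no statistic of the barcode can distinguish asymptotically.

## 1 Introduction

To choose among pre-trained classifiers without running them, one needs a summary of each classifier that can be compared with a summary of the data. Ramamurthy, Varshney and Mody [1] proposed such a summary. The local scale of a point is its distance to the $k$th nearest point of the other class. Two points of opposite classes are joined when their distance is at most $\kappa$ times the geometric mean of their local scales. This graph generates the *locally scaled labeled Vietoris–Rips* (LS-LVR) complex, a labeled version of a construction of Berry and Sauer [2]. The total lifetime of its $H_0$ and $H_1$ classes is called the *topological complexity*, and a dataset is matched to a model of similar complexity. The illustration in [1] uses $k=5$ and $0.5\le\kappa\le1.5$.

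In this paper, we ask what this number estimates when $k$ is fixed and the sample size $n$ grows. We answer the question for all $\kappa<2$, for inputs with a positive continuous density on a convex body, and for arbitrary measurable labeling rules. The answer involves the area of the decision boundary and the noise in the labels. It does not involve the topology of the boundary.

The recovery guarantees in [1, 3] concern a different object, the labeled Čech complex, and the stability theory in [4] concerns other labeled filtrations. We know of no limit theorem for the LS-LVR complexity. For unlabeled complexes, laws of large numbers of order $n$ are proved in [5, 6], and we borrow their method of cutting a complex into cubes. At the surface order $n^{1-1/d}$, Yukich [7] proves laws of large numbers for sums of stabilizing scores along $C^2$ hypersurfaces. General sets of finite perimeter have been treated for statistics whose means are two-point integrals, namely Voronoi approximation errors [8] and graph cuts [9], in the spirit of Bourgain, Brezis and Mironescu [10]. Limits of order $n$ for noisy labels are classical for nearest neighbors [11] and spanning trees [12]. Finally, [13] studies distributions whose normalized Betti numbers have the same limit.

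These results do not apply directly here. Betti numbers are not two-point statistics, and our boundaries need not be smooth. Moreover, the LS-LVR graph is not uniformly local: for $k\ge2$, a point far from the rest of its class has arbitrarily many neighbors. We show that for $\kappa<2$ such long edges occur only in components with bounded homology.

We establish four results.

1. The expected complexity is comparable to the expected number of leave-one-out errors of the nearest neighbor rule. The constants do not depend on $n$ or on the labeling rule (Theorem 1).
2. For labels given by a set $A$ of finite perimeter, each persistent Betti number divided by $n^{1-1/d}$ converges to a universal constant times a weighted perimeter of $A$. The $H_0$ complexity has a finite limit at this order if and only if $A$ has finite perimeter (Theorem 2).
3. For noisy labels, the complexity divided by $n$ converges to a quantity comparable to the Bayes risk (Theorem 3). Hence, on noisy data, complexity matching eventually selects the model of *largest* perimeter.
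4. In the plane, three squares and a single cross give filtered complexes whose laws differ in total variation by less than any power of $1/n$ (Theorem 4).

A routine tail estimate is proved in the appendix.

## 2 Locally Scaled Complexes and Nearest Neighbor Error

In this section, we describe the structure of the LS-LVR graph and use it to bound the complexity from both sides.

### 2.1 Notation

Fix $d\ge2$, $k\ge1$, $b\in[1,2)$, a homological degree $j$, and a coefficient field. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Let $f$ be a probability density on $\Omega$ that is continuous and positive on $\overline\Omega$. The sample $Z$ consists of $n$ independent points $z_i$ with density $f$. Each is independently assigned to class 1 with probability $\eta(z_i)$, and otherwise to class 0, where $\eta:\Omega\to[0,1]$ is measurable.

We write $r=n^{-1/d}$, and $B(x,t)$ for the open ball. Positive constants $c,C$ may depend on the fixed data, but not on $n$ or $\eta$ unless stated. We always take $n$ larger than such a constant.

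Let $\rho_i(x)$ be the distance from $x\in\mathbb R^d$ to the $k$th nearest sample point of class $i$, or $\infty$ if there is none. When finite, $\rho_i$ is 1-Lipschitz. For a sample point $x$ of class $i$, put $\rho(x)=\rho_{1-i}(x)$ and $\sigma(x)=\rho_i(x)$. In the latter, $x$ itself is counted.

**Definition 1** ([1]). The graph $G_\kappa$ joins sample points $x,y$ of opposite classes when
$$|x-y|\le\kappa\sqrt{\rho(x)\rho(y)}.$$
For a bipartite graph $G$, the simplices of $K(G)$ are the sets of non-isolated vertices at pairwise graph distance at most 2. The LS-LVR complex is $K_\kappa=K(G_\kappa)$.

Isolated vertices are discarded, as they are in the Betti counts of [1]. We do not impose the cap on degrees used there to speed up computation.

For $0<a\le a'\le b$, let $\beta=\beta_j^{a,a'}$ be the rank of $H_j(K_a)\to H_j(K_{a'})$. The total lifetime is
$$T_j=\int\beta_j(K_\kappa)\,\omega(d\kappa),$$
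where $\omega$ is a fixed finite measure on $(0,b]$ with $\omega((1,b])>0$. Counting measure on a grid gives the three complexities $T_0$, $T_1$ and $T_0+T_1$ of [1].

Let $R_n$ be the probability that $z_1$ and its nearest neighbor in the sample have different classes. Thus $nR_n$ is the expected number of leave-one-out errors of the nearest neighbor rule.

**Outline of the argument.** Lemma 1 attaches every edge to a point that is close to the other class. Lemma 2 charges all homology to those points, and Lemma 4 counts them. Lemma 3 supplies homology for the lower bounds.

### 2.2 Anchors and Islands

Fix $0<\varepsilon\le1/(20k)$, and put $\alpha=1-b/2$ and $\theta=\alpha\varepsilon^2/2$. Let $g(u)$ be the distance from $u$ to the $2k$th nearest sample point, and define
$$\Lambda(x)=\sup_{u\in\Omega}\big(g(u)/\theta-|u-x|\big),\qquad \tau=\max(\Lambda,\rho_0,\rho_1).$$
The function $\Lambda$ is 1-Lipschitz, and so is $\tau$ when finite. Let $N(x)$ be the number of sample points in $B(x,\Lambda(x))$. Neither $\Lambda$ nor $N$ depends on the labels.

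**Definition 2.** A sample point $x$ is an *anchor* if $\rho(x)\le\varepsilon^2\Lambda(x)$. A component of $G_b$ is an *island* if one of the classes has at most $k$ vertices in it.

At an anchor, $\tau=\max(\Lambda,\sigma)$.

**Lemma 1.** *Let $x$ be a sample point.*

*(a) Every edge of $G_b$ has an anchor as an endpoint.*

*(b) For $1\le m\le3k$, every vertex within $m$ steps of $x$ in $G_b$ is within distance $5\varepsilon m\,\tau(x)$ of $x$. In particular it lies in $B(x,\tau(x))$.*

*(c) If $B(x,\tau(x))$ contains at most $k$ points of the class of $x$, then so does the component of $x$.*

*(d) If $x$ is an anchor outside the islands, then $\tau(x)=\Lambda(x)$.*

*Proof.* (a) Let $yz$ be an edge with $\rho(y)\le\rho(z)$. Since $n\ge2k$, the scale $\rho(y)$ is finite. We have $|y-z|\le\frac b2(\rho(y)+\rho(z))$, so the segment $yz$ contains a point $u$ with $|u-y|\le\frac b2\rho(y)$ and $|u-z|\le\frac b2\rho(z)$. By convexity, $u\in\Omega$.

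The ball $B(u,\alpha\rho(y))$ lies in $B(y,\rho(y))\cap B(z,\rho(z))$, so it contains fewer than $k$ points of each class. Hence
$$\alpha\rho(y)\le g(u)\le\theta\big(\Lambda(y)+\rho(y)\big).$$
Since $\theta\le\alpha/2$, this gives $\rho(y)\le\varepsilon^2\Lambda(y)$.

(b) We may assume that $t=\tau(x)$ is finite. Consider an edge of length $\ell$ with an endpoint in $B(x,t)$. At both endpoints, $\tau\le2t+\ell$. By (a), $\ell\le2\varepsilon(2t+\ell)$, so $\ell\le5\varepsilon t$. The claim follows by induction on $m$, since $15\varepsilon k<1$.

(c) The vertices of the class of $x$ in its component are connected to one another by two-step paths. If there are more than $k$ of them, then $k+1$ of them are within $2k$ steps of $x$. By (b), these lie in $B(x,\tau(x))$.

(d) Otherwise $\tau(x)=\sigma(x)$. The ball $B(x,\sigma(x))$ contains fewer than $k$ points of the class of $x$, so $x$ lies in an island by (c). ∎

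**Lemma 2.** *Let $G'_a\subset G'_{a'}$ be subgraphs of $G_a$ and $G_{a'}$ respectively. Let $\beta'$ be the rank of $H_j(K(G'_a))\to H_j(K(G'_{a'}))$. Call an edge lost if it belongs to $G_a\setminus G'_a$ or to $G_{a'}\setminus G'_{a'}$. Then*
$$|\beta-\beta'|\le C\sum_x N(x)^{j+2},$$
*where the sum is over the anchors on lost edges.*

*Proof.* Both ranks are additive over the components of $G_b$, and components without lost edges contribute equally. Every other component contains an anchor on a lost edge.

Let $G$ be any subgraph of an island. If two non-isolated vertices have the same neighbors, the link of one in $K(G)$ is a cone whose apex is the other. Deleting one of them from $G$ therefore preserves the homotopy type of $K(G)$. After all such deletions, at most $k+2^k$ vertices remain. So an island contributes at most $C$ to either rank.

Now consider the remaining components. In terms of cycles and boundaries,
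$$\beta=\dim\big(Z_j(K_a)+B_j(K_{a'})\big)-\dim B_j(K_{a'}).$$
Hence the two ranks differ by at most the number of missing $j$-simplices at level $a$ plus the number of missing $(j+1)$-simplices at level $a'$, as in [6].

A simplex is missing only if one of its vertices becomes isolated, or a path of length at most 2 between two of its vertices is broken. In both cases it has a vertex on a lost edge. All its vertices are then within three steps of an anchor $x$ on that edge. By Lemma 1(b) and (d), they lie in $B(x,\Lambda(x))$. Each $x$ thus accounts for at most $2N(x)^{j+2}$ missing simplices. ∎

**Lemma 3.** *Suppose that $S\subset Z$ has diameter at most $\Delta$, contains at least $k$ points of each class, and is at distance at least $5\Delta$ from $Z\setminus S$. Then the local scales on $S$ are determined by $S$, no edge of $G_b$ leaves $S$, and $S$ contains an edge of $G_1$.*

*Proof.* On $S$ we have $\rho\le\Delta$, which gives the first claim. An edge of length $\ell\ge5\Delta$ leaving $S$ would satisfy $\ell^2\le4\Delta(\ell+\Delta)\le\frac{24}{25}\ell^2$, which is impossible. A closest pair $x,y\in S$ of opposite classes has $\rho(x),\rho(y)\ge|x-y|$, so it is an edge of $G_1$. ∎

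### 2.3 Two-Sided Bounds

Appendix A shows that, for $x\in\Omega$, $t>0$ and $q\ge1$,
$$\mathbb P(\Lambda(x)>tr)\le Ce^{-ct^d},\qquad \mathbb E\,N(x)^q\le C_q. \tag{1}$$
These bounds also hold conditionally on the positions of one or two sample points. Define
$$D(x,y)=\eta(x)(1-\eta(y))+\eta(y)(1-\eta(x)),\qquad \Phi(t)=\iint_{x,y\in\Omega,\ |x-y|<t}D(x,y)\,dx\,dy.$$

**Lemma 4.** *We have $\Phi(2t)\le2^{d+1}\Phi(t)$ and $cn\Phi(r)\le R_n\le Cn\Phi(r)$. For each $q\ge1$,*
$$\mathbb E\sum_{\text{anchors }x}\big(N(x)+\Lambda(x)/r\big)^q\le C_q\,nR_n. \tag{2}$$

*Proof.* Since $D$ is the probability that two independent labels differ, $D(x,y)\le D(x,u)+D(u,y)$. Taking $u=(x+y)/2$ and changing variables proves the first inequality. Summing over dyadic shells then gives, for any fixed $c>0$,
$$\iint_{\Omega^2}D(x,y)e^{-cn|x-y|^d}\,dx\,dy\le C\Phi(r). \tag{3}$$

For $x\in\Omega$ and $t\le\operatorname{diam}\Omega$, the mass $F(x,t)=\int_{\Omega\cap B(x,t)}f$ lies between $ct^d$ and $Ct^d$, by convexity. The bounds on $R_n$ follow from (3) and the identity
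$$R_n=(n-1)\iint_{\Omega^2}D(x,y)f(x)f(y)\big(1-F(x,|x-y|)\big)^{n-2}\,dx\,dy.$$

An anchor $x$ has a point $y$ of the other class within distance $\Lambda(x)$. We sum over ordered pairs of sample points and condition on their positions $x,y$. Since $N$ and $\Lambda$ ignore the labels, the left side of (2) is at most
$$Cn^2\iint_{\Omega^2}D(x,y)\,\mathbb E\Big[\big(N(x)+\Lambda(x)/r\big)^q\,\mathbf 1\{\Lambda(x)\ge|x-y|\}\Bigm| z_1=x,\ z_2=y\Big]dx\,dy.$$
By Cauchy–Schwarz and (1), the inner expectation is at most $C_qe^{-cn|x-y|^d}$. Now apply (3). ∎

**Theorem 1.** *For every $\eta$ and all $0<a\le a'\le b$,*
$$\mathbb E\,\beta_j^{a,a'}\le C\,nR_n\qquad\text{and}\qquad \mathbb E\,\beta_0^{1,b}\ge c\,nR_n.$$
*Consequently, $c\,nR_n\le\mathbb E\,T_0\le\mathbb E(T_0+T_1)\le C\,nR_n$.*

*Proof.* The upper bound follows from (2) and Lemma 2 with empty subgraphs.

The rank $\beta_0^{1,b}$ counts the components of $G_b$ that contain an edge of $G_1$. Call a point a *representative* if it lies on an edge of $G_1$ and its component in $G_b$ has at most $k$ points of its class. A component has at most $2k$ representatives, so it suffices to count them.

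By (1), choose a constant $M$ with $\mathbb P(\Lambda(x)\ge Mr\mid z_1=x)\le1/4$ for all $x$. Take a maximal $r$-separated set $\{u_i\}$ in $\Omega$, and put $U_i=\Omega\cap B(u_i,2r)$ and $V_i=\Omega\cap B(u_i,(M+2)r)$. We claim that the expected number of representatives in $V_i$ is at least
$$cn^2\iint_{U_i\times U_i}D. \tag{4}$$

Suppose first that each class has expected count at least $1/4$ in $V_i$. With probability at least $c$, the set $V_i$ contains exactly $k$ points of each class and $B(u_i,11(M+2)r)$ contains no others. Lemma 3 then gives a representative. This suffices because $n|U_i|\le C$.

Otherwise, say, class 1 has expected count below $1/4$ in $V_i$. Condition on $z_1=x\in U_i$ having class 1. With probability at least $1/2$, we have $\Lambda(x)<Mr$ and $B(x,Mr)$ contains no other point of class 1.

On this event $\rho(x)\le g(x)\le\theta\Lambda(x)$, so $x$ is an anchor. Whether $\tau(x)$ equals $\Lambda(x)$ or $\sigma(x)$, Lemma 1(c) applies. The nearest point $y$ of class 0 has $|x-y|<Mr/2$, so $x$ is also the nearest point of class 1 to $y$. Thus $xy$ is an edge of $G_1$, and $x$ is a representative. The expected number of representatives in $U_i$ is therefore at least $\frac n2\int_{U_i}f\eta$. This gives (4), because $D(x,y)\le\eta(x)+\eta(y)$.

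The sets $V_i$ have bounded overlap, and the sets $U_i\times U_i$ cover all pairs at distance less than $r$. Summing (4) gives $\mathbb E\beta_0^{1,b}\ge cn^2\Phi(r)\ge cnR_n$. Finally, $\beta_0(K_\kappa)\ge\beta_0^{1,b}$ for $1\le\kappa\le b$. ∎

*Remark.* The nearest neighbor error is itself one of the classical complexity measures of Ho and Basu [14]. In the MNIST tables of [1], the largest $H_0$ complexities belong to the easily confused pairs 4–9, 3–5, 7–9 and 5–8, and the smallest to 0–1. This is in line with Theorem 1, although image data need not satisfy its hypotheses.

## 3 Limits of the Topological Complexity

In this section, we approximate $\beta$ by statistics of bounded range and compute their limits.

### 3.1 Sets of Finite Perimeter

A measurable set $A$ has finite perimeter in $\Omega$ if the distributional gradient of $\mathbf 1_A$ is a finite measure on $\Omega$. We write $\mu$ for its total variation measure, and use the following standard facts [15, Chapter 3].

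- *De Giorgi's theorem.* The measure $\mu$ is $\mathcal H^{d-1}$ restricted to the reduced boundary $\partial^*A\subset\Omega$. At each $z\in\partial^*A$ there is a unit vector $\nu(z)$ such that $(A-z)/r\to\{v:v\cdot\nu(z)<0\}$ in $L^1_{\rm loc}$ as $r\to0$. Moreover, $r^{1-d}\mu(z+r\,\cdot)$ converges vaguely to $\mathcal H^{d-1}$ on $\nu(z)^\perp$.
- *Translations.* For convex open $U\subset\Omega$ and $h\in\mathbb R^d$,
$$\int_{U\cap(U-h)}|\mathbf 1_A(x+h)-\mathbf 1_A(x)|\,dx\le|h|\,\mu(U). \tag{5}$$
- *Semicontinuity.* Total variation on an open set is lower semicontinuous under $L^1$ convergence.

Define
$$\operatorname{Per}_f(A)=\int_{\partial^*A}f^{1-1/d}\,d\mathcal H^{d-1},$$
with the value $\infty$ if $A$ does not have finite perimeter. When $\eta=\mathbf 1_A$, Lemma 4 and (5) give
$$nR_n\le C\mu(\Omega)\,n^{1-1/d}. \tag{6}$$

### 3.2 Local Statistics

Let $W=B(0,w)$. A *score* is a nonnegative measurable function $\xi$ of the labeled points in $W$ that grows at most polynomially in their number and vanishes unless both classes are present. Put
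$$S(\xi)=n\int_{\mathbb R^d}\xi\big((Z-u)/r\big)\,du.$$
Let $\Pi_{\lambda,p}$ be a Poisson process of intensity $\lambda$ whose points independently have class 1 with probability $p$. Let $\Pi_\lambda^{\nu,t}$ be a Poisson process of intensity $\lambda$ whose points have class 1 exactly when $v\cdot\nu<t$.

**Lemma 5.** *Every score satisfies $\operatorname{Var}S(\xi)\le C_\xi\,nR_n$ and*
$$\frac{\mathbb E S(\xi)}{n}\to\int_\Omega\mathbb E\,\xi(\Pi_{f(u),\eta(u)})\,du. \tag{7}$$
*If $\eta=\mathbf 1_A$ and $A$ has finite perimeter, then*
$$\frac{\mathbb E S(\xi)}{n^{1-1/d}}\to\int_{\partial^*A}\int_{\mathbb R}\mathbb E\,\xi\big(\Pi_{f(z)}^{\nu(z),t}\big)\,dt\,\mu(dz). \tag{8}$$

*Proof.* Constants here may depend on $\xi$. Deleting $z_1$ changes $S(\xi)$ only if a point of the other class lies within $2wr$ of $z_1$. The change is at most a polynomial in the number of points within that distance, so its mean square is at most $Cn\Phi(2wr)\le CR_n$. By the Efron–Stein inequality [16, Chapter 3], the variance is at most the sum of these mean squares over the $n$ points.

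Put $F_r(u)=\mathbb E\,\xi((Z-u)/r)$. Whenever the two rescaled class intensities converge in $L^1(W)$, the labeled sample in $W$ converges in total variation to the corresponding Poisson process. Its cardinality has bounded moments, so the expected score converges too. This happens at every Lebesgue point of $\eta$, and bounded convergence gives (7).

For (8), condition on a pair of points of opposite classes in $U=\Omega\cap B(u,wr)$. By (5),
$$F_r(u)\le Cn^2\iint_{U\times U}D\le Cr^{1-d}\mu(B(u,wr)).$$
Thus $\psi_r(u)=F_r(u)/\big(r^{1-d}\mu(B(u,wr))\big)$ is uniformly bounded, where $0/0=0$. By Fubini's theorem,
$$\frac{\mathbb ES(\xi)}{n^{1-1/d}}=\frac1r\int F_r(u)\,du=\int\!\!\int_W\psi_r(z+rv)\,dv\,\mu(dz).$$
Fix $z\in\partial^*A$ and $v\in W$, and put $\nu=\nu(z)$ and $t=-v\cdot\nu$. De Giorgi's theorem gives
$$\psi_r(z+rv)\to\frac{\mathbb E\,\xi\big(\Pi_{f(z)}^{\nu,t}\big)}{\mathcal H^{d-1}(W\cap\{y:y\cdot\nu=t\})}.$$
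The denominator is positive because $|t|<w$. It cancels when we integrate over $W$ by slices normal to $\nu$. Dominated convergence proves (8). ∎

For $L\ge1$, place a grid of cubes of side $Lr$ with uniformly random rotation and translation. Let $G'_\kappa$ join points $x,y$ of opposite classes in a common cube when
$$|x-y|^2\le\kappa^2\min(\rho(x),Lr)\min(\rho(y),Lr).$$
This is a subgraph of $G_\kappa$. Let $S_L$ be the average over the grid of the rank $\beta'$ from Lemma 2.

That rank is a sum over cubes, and each term depends only on points within $Lr$ of its cube. Hence $S_L=S(\xi_L)$ for a rotation-invariant score $\xi_L$. Explicitly, $\xi_L$ is $L^{-d}$ times the contribution of a cube of side $L$ centered at the origin, averaged over rotations.

**Lemma 6.** *For every $\eta$,*
$$\limsup_{n\to\infty}\ n^{-1}\,\mathbb E|\beta-S_L|\le CL^{-1/4}.$$
*If $\eta=\mathbf 1_A$ and $A$ has finite perimeter, the same holds with $n^{-(1-1/d)}$ in place of $n^{-1}$, and with $C$ also depending on $\mu(\Omega)$.*

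*Proof.* Put $M=\sqrt L$, and let $Y$ count the anchors with $\tau>Mr$. By Lemma 1(b), edges at $x$ have length at most $\tau(x)/4$ and local scales at most $2\tau(x)$. So $x$ lies on a lost edge only if $2\tau(x)>Lr$ or $B(x,\tau(x))$ meets the boundary of a cube. Over the random grid, this has probability at most $C/M+\mathbf 1\{\tau(x)>Mr\}$. Lemma 2, (2) and Cauchy–Schwarz give
$$\mathbb E|\beta-S_L|\le CnR_n/M+C\,(nR_n\,\mathbb EY)^{1/2}. \tag{9}$$

By (2), the expected number of anchors with $\Lambda>Mr/4$ is at most $CnR_n/M$. Every other anchor $x$ counted by $Y$ has $\sigma(x)>Mr$. Whenever $|u-x|<Mr/4$, the ball $B(u,Mr/2)$ contains both $x$ and a point of the other class. Such a ball contains at most $2k$ points with $\sigma>Mr$. Integrating over $u$, we obtain
$$\mathbb EY\le CnR_n/M+CM^{-d}\,\mathbb ES(\chi),$$
where $\chi$ indicates that $B(0,M/2)$ contains both classes.

For $\chi$, the limit in (7) is at most $|\Omega|$, and the limit in (8) is at most $M\mu(\Omega)$. Use $R_n\le1$ in the first case and (6) in the second. Since $d\ge2$, the normalized $\mathbb EY$ has upper limit at most $C/M$ in both cases. Substituting in (9) completes the proof. ∎

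### 3.3 Noiseless Labels: Perimeter

**Theorem 2.** *There are constants $\gamma_j^{a,a'}\in[0,\infty)$, independent of $\Omega$, $f$ and $A$, with the following properties when $\eta=\mathbf 1_A$.*

*(a) If $A$ has finite perimeter, then*
$$n^{-(1-1/d)}\,\beta_j^{a,a'}\to\gamma_j^{a,a'}\operatorname{Per}_f(A)\quad\text{in }L^1.$$

*(b) The constant is positive if $j=0$ and $a\ge1$, and also if $1\le j\le d-2$ and $a>1$.*

*(c) If $A$ has infinite perimeter, then $n^{-(1-1/d)}\beta_0^{1,b}\to\infty$ in probability.*

*In particular, with $\Gamma_j=\int\gamma_j^{\kappa,\kappa}\,\omega(d\kappa)$, we have $n^{-(1-1/d)}T_j\to\Gamma_j\operatorname{Per}_f(A)$ in probability for every set of finite perimeter. Here $\Gamma_j>0$ for $j\le d-2$. For $j=0$ the convergence holds for every measurable set.*

*Proof.* (a) Put $\gamma_L=\int\mathbb E\,\xi_L(\Pi_1^{\nu,t})\,dt$, which does not depend on $\nu$. Dilation by $\lambda^{1/d}$ gives
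$$\int\mathbb E\,\xi_L(\Pi_\lambda^{\nu,t})\,dt=\lambda^{1-1/d}\,\gamma_{L\lambda^{1/d}}.$$
By Lemma 5 and (6),
$$n^{-(1-1/d)}S_L\to\int f^{1-1/d}\,\gamma_{Lf^{1/d}}\,d\mu\quad\text{in }L^1. \tag{10}$$

Take first the uniform density on the unit cube, with $A$ its lower half. The limit in (10) is then $\gamma_L$, and Lemma 6 gives $|\gamma_L-\gamma_{L'}|\le C(L^{-1/4}+L'^{-1/4})$. So $\gamma_L$ converges to a finite constant $\gamma$. For general $f$, the function $\gamma_{Lf^{1/d}}$ converges uniformly to $\gamma$, because $f$ is bounded below. Now (10) and Lemma 6 prove (a).

(b) Let $\xi^*$ indicate that the sample in $B(0,22)$ lies in $B(0,2)$, has at least $k$ points of each class, and has $\beta\ge1$ when considered alone. By Lemma 3, each cluster detected by $\xi^*$ contributes at least 1 to $\beta$. Two detected clusters are equal or disjoint, and each is detected from a set of centers $u$ of volume at most $Cr^d$. Hence
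$$\beta\ge c\,S(\xi^*). \tag{11}$$
By (8) for the half cube, it suffices to show that $\mathbb E\,\xi^*(\Pi_1^{e_d,t})>0$ for small $|t|$. For $j=0$, any $k$ points of each class in $B(0,1)$ will do, by Lemma 3.

Let $1\le j\le d-2$ and $a>1$, and put $h=1/10$. Inscribe a simplicial polytope $P$ in the unit sphere of $\mathbb R^{j+1}\subset\mathbb R^{d-1}$, with the origin in its interior and all edges shorter than $h\sqrt{a^2-1}$. For each vertex $v$, place $k$ points of class 1 within $\delta$ of $(v,-h/2)$ and $k$ points of class 0 within $\delta$ of $(v,h/2)$. For small $\delta$ and $|t|<h/4$, such configurations have positive probability.

All local scales lie within $2\delta$ of $h$. For small $\delta$, points of opposite classes over equal or adjacent vertices are therefore joined in $G_a$. Choosing one point of class 1 over each vertex embeds $\partial P$ in $K_a$.

Simplices of $K_b$ have diameter less than $1/2$. Sending each point to its vertex $v$ and extending linearly thus maps $K_b$ into $\mathbb R^{j+1}\setminus\{0\}$. The composite
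$$\partial P\to K_a\to K_{a'}\to\mathbb R^{j+1}\setminus\{0\}$$
is the inclusion, which is nonzero on $H_j$. So $\beta\ge1$.

(c) For $B(u,r)\subset\Omega$, let $m_r(u)$ be the volume fraction of $A$ in that ball. Let $E_r$ be the set of such $u$ with $1/4<m_r(u)<3/4$. Truncate $2m_r-1/2$ to $[0,1]$. On every open $\Omega'\Subset\Omega$, the resulting functions converge to $\mathbf 1_A$ in $L^1$, and their gradients are bounded almost everywhere by $(C/r)\mathbf 1_{E_r}$.

By semicontinuity, $\liminf|E_r|/r$ is at least $c$ times the perimeter of $A$ in $\Omega'$. Exhausting $\Omega$ gives $|E_r|/r\to\infty$.

Take $\xi^*$ for $\beta=\beta_0^{1,b}$. At each $u\in E_r$ its expectation is at least $c$, so $\mathbb ES(\xi^*)/n^{1-1/d}\to\infty$. By Lemma 5, $\operatorname{Var}S(\xi^*)\le Cn\le Cn^{2-2/d}$. Chebyshev's inequality and (11) prove (c).

The statements about $T_j$ follow by dominated convergence in $\kappa$, using Theorem 1 and (6), and from $T_0\ge\omega([1,b])\,\beta_0^{1,b}$. ∎

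### 3.4 Noisy Labels: Bayes Risk

Let $R^*=\int f\min(\eta,1-\eta)$ be the Bayes risk.

**Theorem 3.** *There is a continuous function $\varphi=\varphi_j^{a,a'}$ on $[0,1]$, independent of $\Omega$, $f$ and $\eta$, such that*
$$n^{-1}\beta_j^{a,a'}\to\int_\Omega f\,\varphi(\eta)\quad\text{in }L^1.$$
*It satisfies $\varphi(p)=\varphi(1-p)\le C\min(p,1-p)$. For $j=0$ and $a\ge1$,*
$$c\min(p,1-p)\le\varphi(p)\le\min(p,1-p),\qquad \lim_{p\to0}\varphi(p)/p=1.$$
*In particular, $T_0/n$ and $(T_0+T_1)/n$ converge to limits between $cR^*$ and $CR^*$.*

*Proof.* Put $\varphi_L(p)=\mathbb E\,\xi_L(\Pi_{1,p})$, which is continuous and symmetric under $p\mapsto1-p$. By dilation and Lemma 5, $S_L/n\to\int f\,\varphi_{Lf^{1/d}}(\eta)$ in $L^1$. Applying Lemma 6 to the uniform unit cube with $\eta\equiv p$ shows that $\varphi_L$ converges uniformly to a function $\varphi$. Applying it again in general gives the stated limit.

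For the remaining claims, we work on that cube with $\eta\equiv p$, so that $R_n=2p(1-p)$. The bounds involving $c$ and $C$ follow from Theorem 1. Every component counted by $\beta_0^{a,a'}$ contains both classes, so $\varphi(p)\le\min(p,1-p)$ when $j=0$.

Condition on $x=z_1$ having class 1, and let $s_1\le s_2\le\cdots$ be its distances to the other points of class 1. Suppose that
$$\Lambda(x)<s_1\quad\text{and}\quad 10\varepsilon s_k<s_1. \tag{12}$$
As in the proof of Theorem 1, $x$ is an anchor on an edge of $G_1$. Also $\tau(x)\le s_k$. By Lemma 1(b), no other point of class 1 is within two steps of $x$. So $x$ is the only point of class 1 in its component.

The first condition in (12) fails with probability at most $Ce^{-ct^d}+Cpt^d$, for any $t>0$. This can be made small as $p\to0$, uniformly in $n$. For fixed $p>0$, the ratio $(s_1/s_k)^d$ converges in law to $X_1/X_k$, where $X_i$ are the arrival times of a unit Poisson process. Hence
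$$\liminf_{p\to0}\varphi(p)/p\ge\mathbb P\big(X_1>(10\varepsilon)^dX_k\big).$$
The function $\varphi$ does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. The last assertion follows by integrating in $\kappa$. ∎

*Remark.* For $k=1$, the edges of $G_1$ are the pairs that are each other's nearest point of the opposite class. Almost surely they are disjoint. Counting them gives
$$\varphi_0^{1,1}(p)=p(1-p)\int_{\mathbb R^d}e^{-|B(0,|v|)|}\,dv=p(1-p).$$
So in every dimension $\beta_0(K_1)/n$ converges to exactly half of the Cover–Hart error $2\int f\eta(1-\eta)$ [11].

### 3.5 Model Selection

As in [1], the complexity of a model is computed from test inputs labeled by that model.

**Corollary 1.** *Consider finitely many fixed classifiers $\mathbf 1_{A_i}$ of finite perimeter, each evaluated on $n$ inputs from a density $f_i$ as in Section 2.1. Select one whose complexity, $T_0$ or $T_0+T_1$, is closest to that of a dataset of size $n$. With probability tending to one:*

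*(a) if the data have $R^*>0$, the selected model maximizes $\operatorname{Per}_{f_i}(A_i)$, even if the Bayes classifier is among the candidates;*

*(b) if the data are labeled by a set $A$ of finite perimeter, the selected model minimizes $|\operatorname{Per}_{f_i}(A_i)-\operatorname{Per}_f(A)|$.*

*Proof.* By Theorem 2, all noiseless complexities divided by $n^{1-1/d}$ converge to the same positive multiple of their weighted perimeters. This proves (b). In (a), Theorem 3 shows that the data complexity has order $n$. It therefore exceeds every model complexity with probability tending to one, and the largest is selected. ∎

## 4 Indistinguishable Decision Boundaries

Theorem 2 leaves open the possibility that topology survives in a lower-order term, or in a few special bars. In this section, we rule this out in the plane.

Call $A\subset\Omega\subset\mathbb R^2$ a *unit polygonal set* if it is a finite union of disjoint closed simple polygonal regions whose sides have length 1 and are alternately horizontal and vertical. Three disjoint unit squares form such a set with twelve sides. So does the cross made of five unit squares. Their boundaries have $\beta_0=\beta_1=3$ and $\beta_0=\beta_1=1$, respectively.

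**Theorem 4.** *Let $d=2$ and let $f$ be constant. Let $A$ and $A'$ be unit polygonal sets with the same number of sides. Consider the isomorphism class of the abstract filtered complex $(K_\kappa)_{0<\kappa\le b}$. Its laws under $\eta=\mathbf 1_A$ and $\eta=\mathbf 1_{A'}$ are at total variation distance at most*
$$C\exp\big(-c(\log n)^{4/3}\big),$$
*with constants depending also on $A$ and $A'$. The same bound therefore holds for the joint laws of the barcodes in all degrees.*

*Proof.* Give each edge $xy$ of $G_b$ the weight $|x-y|/\sqrt{\rho(x)\rho(y)}$. This weighted graph determines the filtration. We will cut it into pieces that can be reassembled along either boundary.

Put $Q=2b/(2-b)\ge2$. Suppose that an edge $xy$ passes through a point $u$ with $\rho_0(u),\rho_1(u)\le t$. Then $\frac2b|x-y|\le\rho(x)+\rho(y)\le|x-y|+2t$, so
$$|x-y|\le Qt. \tag{13}$$

Let $\ell=r(\log n)^{2/3}$, and let $\mathcal E$ be the event that $\rho_0,\rho_1\le\ell$ on $\partial A$. Every disc of radius $\ell/2$ centered on $\partial A$ contains area at least $c\ell^2$ of each class. A union bound over an $(\ell/2)$-net of $\partial A$ gives
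$$\mathbb P(\mathcal E^c)\le C\exp\big(-c(\log n)^{4/3}\big).$$

*Barriers.* Let $w$ be the least integer multiple of $r$ that exceeds $3Q\ell$. Let $\mathcal N$ be the $w$-neighborhood of $\partial A$ in the maximum norm. Orient each boundary curve and parametrize each side by $[0,1]$. Consider the sites $t_i=1/3+4wi$ in $[1/3,2/3]$.

On each side, divide $J_i=[t_i-w,t_i+w]$ into intervals of length $r$, and center a disc of radius $r/20$ at each midpoint. The side cuts each disc into two halves. Surround the discs by the rectangle that extends $2w$ from $t_i$ in each direction along the side, and $Qr$ in each direction across it. The side has a *barrier* at $t_i$ if each half-disc contains exactly $k$ sample points and the rectangle contains no others. Let $I$ be the first index at which all sides have barriers, or $\infty$ if there is none.

For a Poisson sample of mean size $n$, disjoint rectangles are independent, and each barrier has probability at least $\exp(-C\ell/r)$. Conditioning on exactly $n$ points costs a factor of at most $C\sqrt n$. Hence, for large $n$,
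$$\mathbb P(I=\infty)\le C\sqrt n\,\big(1-e^{-C(\log n)^{2/3}}\big)^{c/\ell}\le e^{-n^{1/3}}.$$

*Cutting.* On $\{I=i\}$, cut $\mathcal N$ across every side at $t_i$. This produces one L-shaped piece for each corner. For a piece $P$, compute local scales and weights from $Z\cap P$ alone. Let $G(P)$ consist of the pairs of opposite classes in $P$ that have weight at most $b$ and satisfy one of two conditions:

1. both points lie in the same disc of a barrier at $t_i$;
2. the segment between them has length at most $Q\ell$ and meets $\partial A\cap P$ outside the intervals $J_i$.

We claim that on $\mathcal E\cap\{I=i\}$ the weighted graph $G_b$ is, apart from isolated vertices, the disjoint union of the graphs $G(P)$.

Every edge meets $\partial A$ at some point $u$. If $u\in J_i$, then $\rho_0(u),\rho_1(u)\le r$. By (13), both endpoints lie in the rectangle, and hence in its discs. Their local scales are at most $r/10$, so the edge has length at most $r/5$ and lies in one disc. The local scales of points in a disc are determined by that disc, which lies in one piece.

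If $u$ is outside the intervals $J_i$, then $B(u,w)$ lies in one piece $P$, and the edge has length at most $Q\ell$ by (13). Now take any pair of opposite classes whose segment passes through $u$ and has length at most $Q\ell$. The two points and their $k$ nearest points of the opposite class lie within $(2Q+1)\ell<w$ of $u$. So the weight computed in $P$ is the true weight. This proves both inclusions in the claim.

*Reassembly.* Make the same construction for $A'$, marking its objects with primes. Fix $i$. Every piece of either set has an incoming arm of length $1-t_i$ and an outgoing arm of length $t_i$. Match the pieces of $\mathcal N$ to those of $\mathcal N'$ by isometries preserving the directed boundary curve. Use a reflection when two corners turn in opposite directions.

The resulting map $\Psi_i$ preserves area. Since $f$ is constant, it carries the law of the sample positions in $\mathcal N$ to that in $\mathcal N'$.

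It also carries $\{I=i\}$ to $\{I'=i\}$. Indeed, each rectangle at an earlier site lies in one piece and is mapped to a rectangle at the same site. The barrier condition at $t_i$ is a conjunction of conditions on the half-rectangles at the ends of the pieces, and these are matched as well.

On each piece, $\Psi_i$ either preserves the two classes or exchanges them. Neither operation changes $G(P)$. Thus $I$ and the disjoint union of the $G(P)$ have the same joint law for $A$ as for $A'$, where the union is taken to be empty if $I=\infty$. The total variation distance in question is at most $\mathbb P(\mathcal E^c)+\mathbb P(\mathcal E'^c)+\mathbb P(I=\infty)$. ∎

*Remark.* The samples themselves distinguish three squares from a cross, for example by their class proportions. The information is lost in passing to the filtered complex.

## 5 Conclusion

We have shown that, for fixed $k$ and $\kappa<2$, the LS-LVR complexity is comparable in expectation to the number of nearest neighbor errors. It measures label noise at order $n$ and a weighted perimeter at order $n^{1-1/d}$. This helps explain why it tracks the difficulty of a classification task. It also shows that a noisy dataset and a deterministic model of finite perimeter have complexities of different orders, which is an obstacle to matching them.

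Our hypotheses exclude a gap between the classes and data on curved lower-dimensional supports, and our constants depend on $d$ and $k$. The results therefore do not contradict the recovery of circles at a fixed sample size in [1]. We have not decided whether $\gamma_j^{a,a'}$ is positive for $j\ge d-1$, or whether barcodes satisfy an analogue of Theorem 4 when $d\ge3$.

## A Tail Bounds for the Local Radius

We prove (1), using only the $n-2$ points on which we have not conditioned. We may assume $t\ge1$.

If $\Lambda(x)>tr$, some $u\in\Omega$ has $g(u)>\theta(tr+|u-x|)$. Choose an integer $m\ge0$ such that $s=2^mtr$ satisfies $s\le tr+|u-x|<2s$. Then $B(u,\theta s)$ contains fewer than $2k$ sample points, and $\theta s\le\operatorname{diam}\Omega$.

Fix a $(\theta s/2)$-net of $\Omega\cap B(x,2s)$ with at most $C$ points. The ball of radius $\theta s/2$ about one of them contains fewer than $2k$ sample points. Each such ball has mass $p\ge cs^d$. For a binomial variable $X$ with parameters $n-2$ and $p$,
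$$\mathbb P(X<2k)\le4^k\,\mathbb E\,2^{-X}\le4^ke^{-(n-2)p/2}.$$
Summing over the net and over $m$ gives the first bound in (1).

For the second, $N(x)>m$ implies that either $\Lambda(x)>tr$ or $B(x,tr)$ contains more than $m$ points. Take $t^d$ to be a small constant multiple of $m$. Both events then have probability at most $Ce^{-cm}$, so all moments of $N(x)$ are bounded. ∎
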